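# Fitting MAX-SAT Models to Contextual Examples: Optimal Hardness at the Second Level of the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Kolb, Teso and De Raedt showed that empirical risk minimisation (ERM) learns MAX-SAT models from contextual examples, and implemented it with MILP and MAX-SAT solvers. We determine what such implementations can guarantee when solver calls are free. Suppose that contexts are partial assignments and that the labels come, without noise, from a MAX-2-SAT model with no hard constraints. We prove that finding a MAX-SAT model with training error at most $1/2-\epsilon$ is $\Sigma_2^p$-hard under randomised reductions. This holds even if the learned model may contain any fixed polynomial number of hard and soft clauses, of any width, on the given variables. A constant classifier achieves error $1/2$, so the bound is optimal.

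We also prove a bound on regret that does not depend on how the learner represents its hypothesis. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with a solver can guarantee a constant-factor improvement over a random assignment in a target context, even on data for which ERM has zero regret there. In contrast, if every observed context has a positive example and the candidate constraints are listed explicitly, polynomially many solver calls find a consistent model whenever one exists.

## 1. Introduction

Writing an optimisation model is often harder for a practitioner than solving it, because good solvers are readily available. Kumar et al. [1] therefore proposed to learn MAX-SAT models from *contextual examples*. Each example gives a temporary restriction, called the context, an assignment that respects it, and a label saying whether the assignment is optimal under that restriction. Their statistical guarantees apply to any model that minimises the training error.

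This leaves the problem of finding such a model. Kumar et al. note that it is computationally hard and offer two implementations. One solves a mixed-integer linear program (MILP) that approximates ERM. The other runs a local search and scores candidates with a MAX-SAT solver. Neither has a proven approximation guarantee.

An NP-hardness proof would say little about these methods. Anyone who wants a MAX-SAT model already expects to solve NP-hard problems. Moreover, when hypotheses have polynomial size and can be evaluated in polynomial time, an NP oracle performs ERM exactly. The relevant question is therefore whether *a solver that is good enough to use MAX-SAT models is also good enough to learn them*.

We show that in the worst case it is not, even for the weakest nontrivial constant accuracy. All our lower bounds use partial assignments as contexts, and their ground-truth models have only soft clauses of at most two literals. The contributions are as follows.

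- **Accuracy.** Deciding whether a model of any fixed width $k\ge2$ fits the data is $\Sigma_2^p$-complete, even with one negative example (Theorem 1). Our main result strengthens this to the largest possible constant gap. Under randomised reductions, it is $\Sigma_2^p$-hard to distinguish data that a MAX-2-SAT model fits perfectly from data on which every model with at most $n^c$ clauses on the same $n$ variables has error $1/2-o(1)$. Here $c$ is any constant (Theorem 2).

- **Regret.** Suppose that the data determine the optimum in a target context. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with a solver can always achieve $1-\epsilon$ times the regret of a random assignment in that context (Theorem 3).

- **The boundary.** For explicitly listed candidate constraints, a solver suffices to fit realizable data in which every context has a positive example (Theorem 4). An arbitrarily small constant fraction of adversarially wrong labels restores the hardness (Corollary 2). We also show, without any complexity assumption, that the repair procedure suggested in [1] can need exponentially many constraints to detect inconsistent data (Proposition 1).

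Sections 2 and 3 set up the problem. Section 4 develops the lower bounds, and Section 5 discusses what they mean for implementations. Section 6 reviews earlier work and Section 7 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Maximum Satisfiability

A *model* on Boolean variables $X_1,\dots,X_n$ is a list of clauses, each either hard or soft with a real weight. An assignment $x\in\{0,1\}^n$ is *feasible* if it satisfies the hard clauses. Its *value* $f(x)$ is the total weight of the soft clauses it satisfies. Positive rescaling does not change the optima, so we do not normalise weights. Algorithms output rational weights.

The *width* of a model is the largest number of literals in one of its clauses. A *soft 2-model* has width at most two and no hard clauses. After merging duplicates, it has at most $2n^2$ nonempty clauses.

### 2.2. Contexts

Except in Theorem 4, a *context* $\psi$ is a partial assignment. An *example* is a triple $(\psi,x,y)$ with $x\models\psi$ and $y\in\{0,1\}$. A model *accepts* $(\psi,x)$ if $x$ is feasible and has maximum value among the feasible assignments satisfying $\psi$. This is the MAX-SAT classifier of [1].

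The *risk* $L_D$ of a model is the probability that it misclassifies an example drawn from $D$. Its *training error* $L_S$ is the fraction of a data set $S$ that it misclassifies, counting repetitions. The model is *consistent* with $S$ if $L_S=0$.

If the ground truth has objective $f^*$ and no hard clauses, the *regret* of $x\models\psi$ is
$$\max_{x'\models\psi}f^*(x')-f^*(x).$$

## 3. Problem Statement

**Definition 1 (Solver-aided algorithm).** An algorithm is *solver-aided* if it runs in randomised polynomial time with access to an NP oracle.

Such an algorithm can solve polynomially many adaptively chosen SAT, MAX-SAT and MILP instances of polynomial size to optimality. We ask what training error, risk and regret it can guarantee.

Our conditional results use the following assumption:
$$\Sigma_2^p\not\subseteq \mathrm{BPP}^{\mathrm{NP}}.\tag{A}$$
If (A) fails, the polynomial hierarchy collapses to its third level. This follows by relativising two standard facts: $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}\subseteq\mathrm{BPP}$ [2], and $\mathrm{BPP}\subseteq\Sigma_2^p$ [3].

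Our reductions start from a CNF formula
$$F(u,z)=C_1\wedge\dots\wedge C_q,\qquad u\in\{0,1\}^a,\quad z\in\{0,1\}^b,\quad q\ge1.$$
Call $v\in\{0,1\}^a$ a *witness* if $F(v,\cdot)$ is unsatisfiable. Deciding whether a witness exists is $\Sigma_2^p$-complete [4, 5].

## 4. Hardness of Learning MAX-SAT Models

After some preparation, the argument has three steps.

1. Section 4.2 encodes $F$ in a data set that can be fitted exactly if and only if $F$ has a witness.
2. Section 4.3 turns one forced mistake into an error rate close to $1/2$, and removes the restriction on width.
3. Section 4.4 shows that an algorithm with nontrivial regret reveals a witness.

### 4.1. Prerequisites

A *polynomial model of degree $k$* is a pair $(V,f)$ of real polynomials of degree at most $k$ on $\{0,1\}^n$. Its feasible assignments are the zeros of $V$, and its objective is $f$. Acceptance is defined as before.

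Every model of width at most $k$ has this form, with $V$ counting the violated hard clauses. Fixing some variables in a polynomial model of degree $k$ gives another such model. We also use two standard normal forms.

**Lemma 1.**

1. *Up to an additive constant, every quadratic polynomial on $\{0,1\}^n$ is the objective of a soft 2-model with non-negative weights.*
2. *The weights of a model with $m$ clauses can be replaced by integers of absolute value at most $m!$ without changing its classifier.*

### 4.2. Fitting the Data Exactly

The learner may choose any clauses and any weights, so the examples themselves must force it to encode $F$. We do this with ties. Two positive examples in the same context must have equal value. For a polynomial of bounded degree, polynomially many such equalities imply exponentially many others.

Fix $k\ge2$. To $u$ and $z$ we add a *flag* $e$. Let $\mathcal L_j$ be the set of literals of $C_j\vee e$. For each $j$ we add a *switch* $s_j$, and for each $\ell\in\mathcal L_j$ a *selector* $t_{j\ell}$. Informally, the switch disables the clause, and a selector points to a literal that satisfies it. Let $n_0$ be the total number of variables.

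We use the following *rules*. Each has a guard, which is a partial assignment, and a move on one or two other variables.

| Rule | Guard | Move |
|---|---|---|
| one for each $i\le b$ | all selectors are $0$ | $z_i$ goes from $0$ to $1$ |
| one for each $j\le q$ and $\ell\in\mathcal L_j$ | $\ell$ is true, and $t_{j\ell'}=0$ for all $\ell'\ne\ell$ | $(s_j,t_{j\ell})$ goes from $(1,0)$ to $(0,1)$ |

A *step* is a pair $(x^0,x^1)$ of assignments that satisfy the guard of a rule and differ exactly by its move. The variables outside both the guard and the move are *spectators*. A *test* is a step in which at most $k$ spectators equal $1$.

List the tests as $(x^0_\tau,x^1_\tau)$ for $\tau=1,\dots,T$. For fixed $k$, their number is polynomial in $n_0$. The context $\psi_\tau$ leaves the moved variables free and fixes all others as in the test.

We need two more contexts and assignments.

- The context $\psi^+$ fixes all switches to $0$. In $x^+$, the flag and the selectors $t_{je}$ equal $1$, and all other variables equal $0$.
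- The context $\psi^-$ fixes all switches to $1$, and fixes $z$ and all selectors to $0$. Only $u$ and $e$ are free. The assignment $x^-\models\psi^-$ has $u=0$ and $e=1$.

**Definition 2 (Base data set).** The data set $S_k(F)$ consists of
$$(\psi_\tau,x_\tau^0,1)\text{ and }(\psi_\tau,x_\tau^1,1)\text{ for }1\le\tau\le T,\qquad(\psi^+,x^+,1),\qquad(\psi^-,x^-,0).$$

**Example 1.** Let $F$ be the single clause $z_1$, and take any assignment in $\psi^-$. One step sets $z_1=1$. A second step turns $s_1$ off and $t_{1z_1}$ on. The result lies in $\psi^+$, where it cannot beat $x^+$. In the same way, $x^-$ reaches $x^+$ in one step. So if all steps join feasible assignments of equal value, and $x^+$ is optimal in $\psi^+$, then $x^-$ is optimal in $\psi^-$, contrary to its label.

In general, the argument of Example 1 applies to every $u$ that is not a witness. To exploit a witness we use the following quadratic objective, defined for $v\in\{0,1\}^a$ and $\lambda_1,\dots,\lambda_a\ge1$:
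$$
f_{v,\lambda}=(1-e)\Big(1-2\sum_{i}\lambda_i\,\mathbf 1[u_i\ne v_i]\Big)-\sum_j\Big(s_j+\sum_{\ell\in\mathcal L_j}t_{j\ell}-1\Big)^2-\sum_j\sum_{\ell\in\mathcal L_j}t_{j\ell}(1-\ell).\tag{1}
$$
By Lemma 1, we may regard it as a soft 2-model.

**Lemma 2 (Completeness).** *The model $f_{v,\lambda}$ correctly labels every example of $S_k(F)$, except possibly $(\psi^+,x^+,1)$. Every assignment with a larger value than $x^+$ has $u=v$. If $v$ is a witness, the model is consistent with $S_k(F)$.*

Say that $(V,f)$ *passes the tests* if $V(x_\tau^0)=V(x_\tau^1)=0$ and $f(x_\tau^0)=f(x_\tau^1)$ for all $\tau$. Every model consistent with $S_k(F)$ passes them.

**Lemma 3 (Soundness).** *Suppose that a polynomial model of degree $k$ passes the tests and accepts $(\psi^+,x^+)$. Let $x\models\psi^-$, and suppose that $x$ has $e=1$ or that its $u$-part is not a witness. Then $x$ is feasible and $f(x)\le f(x^-)$. In particular, if $F$ has no witness, the model accepts $(\psi^-,x^-)$.*

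**Theorem 1.** *For every fixed $k\ge2$, deciding whether a data set is consistent with some model of width at most $k$ is $\Sigma_2^p$-complete. Hardness holds for data with exactly one negative example, whether or not hard clauses are allowed.*

### 4.3. From One Mistake to a Coin Toss

Theorem 1 does not limit approximate fitting, since the model with no clauses makes only one mistake on $S_k(F)$. To amplify the error, we take $R$ disjoint copies of the variables, called *blocks*.

Fix $0<\alpha<1/2$. Put $\psi_0=\psi^+$ and $x_0^0=x_0^1=x^+$. Each block $r$ independently receives a *state* $\omega_r=(\tau_r,\beta_r)$. The *type* $\tau_r$ equals $0$ with probability $1-\alpha$, and equals each of $1,\dots,T$ with probability $\alpha/T$. The bit $\beta_r$ is uniform and independent of the type. Write
$$x(\omega)=(x_{\tau_1}^{\beta_1},\dots,x_{\tau_R}^{\beta_R}).$$

**Definition 3 (Block distribution).** The distribution $D_R$ draws $\omega$ and outputs one of the following examples, each with probability $1/2$.

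- *Positive example.* The assignment is $x(\omega)$, and the context imposes $\psi_{\tau_r}$ on each block $r$.
- *Negative example.* A uniformly random block receives context $\psi^-$ and assignment $x^-$. The context fixes every other block completely to its value in $x(\omega)$.

**Lemma 4 (Amplification).** *Let $R\ge(150\,T^4/\alpha^4)^{2^k}$. If $F$ has a witness, some soft 2-model has $L_{D_R}=0$. Otherwise every polynomial model of degree $k$ has $L_{D_R}\ge1/2-\alpha$.*

The difficulty is that a model can couple the blocks. It can fail different tests in a block depending on the values of the other blocks, and it can afford to reject most positive examples. We show that bounded degree makes this dependence weak. Apart from an event of small probability, whenever the model accepts a positive example, its restriction to a random block passes *all* the tests and accepts $(\psi^+,x^+)$. Lemma 3 then forces it to accept the corresponding negative example.

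A wide clause could still recognise $x^-$ directly. To prevent this, we hide each variable among many others that the context fixes at random.

**Lemma 5 (Removing the width bound).** *Let $D$ be a distribution of examples on $N\ge3$ variables. There is a distribution $D'$ on $n=N(2N^4+1)$ variables, efficiently samplable given samples from $D$, with the following properties.*

1. *If some soft 2-model has $L_D=0$, then some soft 2-model has $L_{D'}=0$.*
2. *Let $c\ge1$ be an integer. If every polynomial model of degree $6c$ has $L_D\ge\theta$, then every model with at most $n^c$ clauses has $L_{D'}\ge(1-1/N)\theta$.*

Together these lemmas give our main result.

**Theorem 2.** *For every integer $c\ge3$ there are $\gamma>0$ and a randomised polynomial-time reduction that maps $F$ to a data set $S$ on $n$ variables, with partial assignments as contexts, such that:*

1. *if $F$ has a witness, some soft 2-model has $L_S=0$;*
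2. *if $F$ has no witness, then with probability at least $0.99$, every model on these variables with at most $n^c$ clauses has*
$$L_S\ge\tfrac12-n^{-\gamma}.$$

*In the second case the clauses may be hard or soft, of any width and with any real weights.*

**Corollary 1.** *Assume (A), and fix $\epsilon>0$ and $c\ge3$. No solver-aided algorithm performs either of the following tasks with success probability at least $2/3$.*

1. *Given any data set consistent with a soft 2-model, return a model with at most $n^c$ clauses and training error at most $1/2-\epsilon$.*
2. *Given i.i.d. examples from any distribution labelled by a soft 2-model, return, in time polynomial in $n$, a model with risk at most $1/2-\epsilon$.*

The constant $1/2$ cannot be raised. The model with no clauses accepts everything, and a model with contradictory hard clauses rejects everything. One of them has error at most $1/2$.

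### 4.4. From Accuracy to Regret

Theorem 2 concerns learners that output MAX-SAT models. It does not restrict other classifiers: counting the free variables of the context already separates the examples we construct. But a classifier of that kind produces no solutions. We now show that producing good solutions is hard however the learner works.

We only consider inputs on which the data settle the answer. Call a data set $S$ and a target context $\psi_{\mathrm t}$ *$k$-determined* if some model of width at most $k$ is consistent with $S$, and all such models have the same unique optimum in $\psi_{\mathrm t}$. If the ground truth is one of these models, ERM over width $k$ has zero regret in $\psi_{\mathrm t}$.

**Theorem 3.** *Assume (A), and fix $k\ge2$ and $0<\epsilon<1$. No solver-aided algorithm has the following guarantee. For every $k$-determined input $(S,\psi_{\mathrm t})$ and every ground-truth soft 2-model consistent with $S$, it returns an assignment in $\psi_{\mathrm t}$ whose expected regret is at most $1-\epsilon$ times that of a uniformly random assignment in $\psi_{\mathrm t}$.*

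This bound is also optimal, since ignoring the data achieves the factor $1$.

## 5. Consequences for Implementations

### 5.1. Learning with MILP and Local Search

With a polynomial bound on the number of clauses, HASSLE-MILP [1] solves a MILP of polynomial size. It is therefore solver-aided. So is HASSLE-SLS with the same bound and polynomially many search steps. Under (A), Corollary 1 shows that neither guarantees training error $1/2-\epsilon$ on realizable data. No other polynomial-size encoding or polynomial-length search can do so either.

Kumar et al. identify a credit-assignment problem: a negative example does not say whether it is infeasible or sub-optimal. Supplying this information would not remove our lower bounds. Our ground-truth models have no hard clauses, so every negative example is known to be sub-optimal.

They also suggest repairing the MILP iteratively [1, Section 5.1]. When a *competitor* $x'$ beats a positive example $x$ in its context, one adds the requirement that $x'$ be infeasible or that $f(x')\le f(x)$. Call this requirement a *cut*.

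**Proposition 1.** *Fix $k\ge2$. For every $n\ge5$ there is a data set of $O(n^k)$ examples on $n$ variables that no model of width at most $k$ fits, with the following property. For every set of fewer than $2^{n-5}$ cuts, some soft 2-model satisfies all the cuts, keeps every positive example feasible, and rejects every negative example.*

These models also satisfy the simplified encoding in [1, Figure 2]. That encoding therefore needs at least $2^{n-5}$ cuts before it becomes infeasible.

### 5.2. Learning with a Positive Example in Every Context

Call a data set *anchored* if the context of each negative example is also the context of a positive example. The noiseless contextual data in the experiments of [1] are anchored. In $S_k(F)$, exactly one example violates this condition, and that one example changes the complexity of the problem.

**Theorem 4.** *Suppose that the candidate constraints are an explicit list $\Phi$ of Boolean formulas, and allow arbitrary Boolean formulas as contexts. For anchored data, a deterministic polynomial-time algorithm with an NP oracle finds a consistent model over $\Phi$ or reports that none exists.*

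*Deciding whether such a model exists is coNP-complete. Hardness holds for partial assignments and for $\Phi$ consisting of all clauses of width at most $k$, for any fixed $k\ge2$.*

The algorithm relies on the positive examples being correct. Its guarantee does not extend to the agnostic setting, even approximately.

**Corollary 2.** *Assume (A), and fix $\epsilon>0$ and $c\ge3$. No solver-aided algorithm, given any anchored data set on which some soft 2-model has training error at most $\epsilon$, returns with probability at least $2/3$ a model with at most $n^c$ clauses and training error at most $1/2-\epsilon$.*

## 6. Related Work

The learning problem is due to Kumar et al. [1], whose theory concerns sample size and regret. Berden et al. [6] later developed a faster heuristic using genetic algorithms and knowledge compilation. We know of no earlier classification of the computational complexity of this problem.

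Ko and Tzeng [7] proposed that consistency tends to be $\Sigma_2^p$-complete when evaluating a hypothesis is NP-complete. They proved this for patterns, graphs and generalised Boolean formulas. Law et al. [8] obtained second-level completeness results for learning answer set programs. Theorem 1 follows this pattern. Those results concern exact consistency, whereas Theorem 2 gives the optimal gap and allows the learner a much larger model than the ground truth.

The closest results in optimisation concern inverse problems. Ahuja and Orlin [9] used linear programming and the ellipsoid method to find costs that make a given solution optimal. Bulut and Ralphs [10] proved coNP-completeness for inverse MILP. Theorem 4 adapts this approach and combines it with Valiant's method of keeping every constraint that the positive examples satisfy [11].

Grüne et al. [12], building on work of Johannes and Orlin, proved $\Sigma_2^p$-completeness for a wide range of *partial* inverse problems. There the feasible region and bounds on each cost are part of the input, and the hardness result concerns exact feasibility. In our setting the learner chooses the feasible region and all weights. It may also ignore almost half of the examples.

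Hardness of proper learning goes back to Pitt and Valiant [13], whose reduction from consistency to learning we use in Corollary 1. Alekhnovich et al. [14] proved hardness of properly learning DNF formulas. Khot and Saket [15] obtained the threshold $1/2+\epsilon$ for learning two-term DNF by DNF with any constant number of terms. These are NP-hardness results, and an NP oracle solves the fitting problems that they concern.

Three tools in our proofs come from elsewhere. Lemmas 6 and 7 adapt the inductive second-moment bound on the average sensitivity of polynomial threshold functions, due to Diakonikolas et al. [16, Theorem 1.2]; see also the independent work of Harsha et al. [17]. We include proofs because we need three-valued signs and general product spaces. Lemma 5 uses random restrictions [18], and Theorem 3 uses the isolation lemma of Valiant and Vazirani [19].

## 7. Conclusion and Future Work

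Unless the polynomial hierarchy collapses, a perfect solver does not make the ERM guarantees for MAX-SAT learning efficiently attainable. In the worst case, it does not let a learner find a model with a constant accuracy advantage over a coin toss, or improve on the regret of a random assignment by a constant factor. For realizable data and explicitly listed constraints, recording one optimal solution in every context is enough to make exact fitting possible with a solver.

Three questions remain open. First, can the reduction in Theorem 2 be made deterministic? Second, does a similar bound on accuracy hold for models with auxiliary variables? Third, can a solver-aided learner tolerate random label noise when every context has a substantial probability of producing a positive example? Corollary 2 covers only adversarial errors.

## Appendix A. Fitting the Data Exactly (Sections 4.1 and 4.2)

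**Proof of Lemma 1.** For part 1, write the polynomial in multilinear form. It suffices to represent each signed monomial, up to a constant, as a sum of clause indicators. The terms $X_i$, $-X_i$ and $-X_iX_j$ correspond to the clauses $X_i$, $\neg X_i$ and $\neg X_i\vee\neg X_j$. The indicators of $X_i\vee X_j$, $X_i\vee\neg X_j$ and $\neg X_i\vee X_j$ sum to $X_iX_j+2$.

For part 2, let $\phi(x)$ be the vector of indicators of the soft clauses. Consider the system in $w$ that requires
$$w\cdot(\phi(x)-\phi(x'))=0\ \text{ if }f(x)=f(x'),\qquad w\cdot(\phi(x)-\phi(x'))\ge1\ \text{ if }f(x)>f(x').$$
A positive multiple of the original weight vector solves it. A minimal face of the solution set is an affine space defined by making some of these constraints equalities. By Cramer's rule, this face contains a point whose coordinates are ratios of determinants of $\{0,\pm1\}$-matrices of order at most $m$, with a common denominator. Multiplying by the absolute value of the denominator gives an integer solution with entries at most $m!$ in absolute value. It ranks all assignments, including ties, as $f$ does. ∎

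**Proof of Lemma 2.** When all selectors are $0$, the objective (1) does not depend on $z$. So both assignments of a test of the first kind are optimal in its context.

In the context of a test for $(j,\ell)$, the objective equals a constant minus $(s_j+t_{j\ell}-1)^2$. It is maximised at $(1,0)$ and $(0,1)$, so these examples are accepted too.

Both $x^+$ and $x^-$ have value $0$. The assignment in $\psi^-$ with $u=v$ and $e=0$ has value $1$. Hence $(\psi^-,x^-)$ is rejected.

Now suppose that $x$ has positive value. The last two sums in (1) are non-negative integers. The first term is positive only if $e=0$ and $u=v$, and it then equals $1$. So $x$ has $e=0$ and $u=v$, and both sums vanish.

If also $x\models\psi^+$, then for each $j$ exactly one selector $t_{j\ell}$ equals $1$, and its literal is true. This literal is not $e$, so $F(v,z)$ holds. That is impossible if $v$ is a witness, and in that case $(\psi^+,x^+)$ is accepted. ∎

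**Proof of Lemma 3.** A multilinear polynomial of degree at most $k$ that vanishes at all points with at most $k$ ones is zero. Otherwise, take an inclusion-minimal monomial with nonzero coefficient. The value at the indicator vector of its variables would be that coefficient.

For a fixed rule, each of $V(x^0)$, $V(x^1)$ and $f(x^1)-f(x^0)$ is a polynomial of degree at most $k$ in the spectators. They vanish on the tests, so they vanish identically. Thus *every* step joins two feasible assignments of equal value.

Let $x$ be as in the statement, with parts $u$ and $e$. There is a $z$ for which each $C_j\vee e$ has a true literal $\ell_j$. Starting from $x$, use steps of the first kind to set the bits of this $z$. Then apply the rule for $(j,\ell_j)$ for $j=1,\dots,q$. Each guard holds when it is needed.

This chain is nonempty because $q\ge1$, and it ends at some $x'\models\psi^+$. Hence $x$ and $x'$ are feasible, and
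$$f(x)=f(x')\le f(x^+).$$
For $x=x^-$ we may take $z=0$ and $\ell_j=e$ for all $j$. Then $x'=x^+$, so $x^-$ is feasible and $f(x^-)=f(x^+)$. The claims follow. ∎

**Proof of Theorem 1.** The set $S_k(F)$ can be built in polynomial time. If $F$ has a witness, a soft 2-model fits it by Lemma 2. Otherwise no model of width at most $k$ fits it, by Lemma 3. This proves hardness.

For membership, note that there are polynomially many clauses of width at most $k$. Guess the hard clauses and integer weights of polynomial length, as Lemma 1 permits. For each feasible negative example, also guess a better feasible assignment in its context. It remains to check that each positive example is feasible and that no feasible assignment in its context is better. This takes one universal quantifier. ∎

## Appendix B. From One Mistake to a Coin Toss (Section 4.3)

### B.1. Two Lemmas on Influence

Let $\omega=(\omega_1,\dots,\omega_R)$ have i.i.d. coordinates in a finite probability space $\Omega$. Let $\omega^{(r)}$ be obtained by resampling coordinate $r$ independently. For $G:\Omega^R\to[-1,1]$, define
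$$I(G)=\sum_{r=1}^R\mathbb E\,|G(\omega)-G(\omega^{(r)})|.$$

**Lemma 6.** *Let $\xi:\Omega\to[-1,1]$ have mean zero. For each $r$, let $G_r:\Omega^R\to[-1,1]$ be a function that does not depend on coordinate $r$ and has $I(G_r)\le J$. Then*
$$\mathbb E\,\Big|\sum_r\xi(\omega_r)G_r(\omega)\Big|\le\sqrt{R(1+J)}.$$

*Proof.* Expand the second moment of the sum. The diagonal terms contribute at most $R$. For $r\ne r'$, the product $\xi(\omega_r)G_r(\omega^{(r')})G_{r'}(\omega)$ is independent of $\omega_{r'}$, and $\xi(\omega_{r'})$ has mean zero. Therefore
$$
\begin{aligned}
\mathbb E[\xi(\omega_r)\xi(\omega_{r'})G_r(\omega)G_{r'}(\omega)]
&=\mathbb E\big[\xi(\omega_r)\xi(\omega_{r'})G_{r'}(\omega)\big(G_r(\omega)-G_r(\omega^{(r')})\big)\big]\\
&\le\mathbb E\,|G_r(\omega)-G_r(\omega^{(r')})|.
\end{aligned}
$$
The off-diagonal terms thus sum to at most $RJ$. The Cauchy–Schwarz inequality gives the claim. ∎

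Say that $P:\Omega^R\to\mathbb R$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates. We use the convention $\operatorname{sgn}0=0$.

**Lemma 7.** *If $P$ has degree at most $k$, then $1+I(\operatorname{sgn}P)\le6R^{1-2^{-k}}$.*

*Proof.* We first treat uniform $\zeta\in\{\pm1\}^R$, and prove the bound with $3$ in place of $6$ by induction on $k$. For $k=0$ the influence is zero.

For $k\ge1$, let $P_r^+$ and $P_r^-$ be obtained by setting $\zeta_r=1$ and $\zeta_r=-1$. Their difference has degree at most $k-1$ and does not depend on $\zeta_r$. Put $G_r=\operatorname{sgn}(P_r^+-P_r^-)$. Since $\operatorname{sgn}$ is monotone, coordinate $r$ contributes
$$\tfrac12\,\mathbb E\,|\operatorname{sgn}P_r^+-\operatorname{sgn}P_r^-|=\tfrac12\,\mathbb E[(\operatorname{sgn}P_r^+-\operatorname{sgn}P_r^-)G_r]=\mathbb E[\zeta_rG_r\operatorname{sgn}P].$$
Lemma 6 and the induction hypothesis give
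$$I(\operatorname{sgn}P)\le\mathbb E\,\Big|\sum_r\zeta_rG_r\Big|\le\sqrt{R\cdot3R^{1-2^{1-k}}}=\sqrt3\,R^{1-2^{-k}}.$$
Since $1+\sqrt3\le3$, the induction is complete.

For general $\Omega$, draw two independent points of $\Omega^R$. Let a uniform sign $\zeta_r$ choose which of them supplies coordinate $r$. Given the two points, $P$ becomes a function of $\zeta$ of degree at most $k$. Flipping $\zeta_r$ produces a pair of points distributed as $(\omega,\omega^{(r)})$, while resampling $\zeta_r$ flips it with probability $1/2$. Hence
$$I(\operatorname{sgn}P)\le2\big(3R^{1-2^{-k}}-1\big).\qquad∎$$

### B.2. Amplification

**Proof of Lemma 4.** If $v$ is a witness, take the sum of one copy of $f_{v,\mathbf 1}$ on each block. Both this objective and the contexts decompose over the blocks. By Lemma 2, every positive example is accepted and every negative example is rejected.

Now suppose that there is no witness, and fix $(V,f)$ of degree $k$. Put
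$$p=\alpha/T,\qquad\rho=6R^{-2^{-k}}.$$
The assumption on $R$ gives $\sqrt\rho\le\alpha^2/(5T^2)$. By Lemma 7, every function $P$ of degree at most $k$ in $R$ i.i.d. coordinates satisfies
$$1+I(\operatorname{sgn}P)\le\rho R.\tag{2}$$
This applies to $V(x(\omega))$ and $f(x(\omega))$, because each monomial involves at most $k$ blocks.

Draw $\omega$ and an independent uniform block $r$. Let $A$ be the event that the positive example defined by $\omega$ is accepted. It depends only on $\omega$. Let $(V_{\omega,r},f_{\omega,r})$ be the model on block $r$ obtained by fixing all other blocks as in $x(\omega)$. The negative example defined by $(\omega,r)$ is accepted exactly when this restricted model accepts $(\psi^-,x^-)$.

If $A$ holds and $\tau_r=0$, the restricted model accepts $(\psi^+,x^+)$. If it also passes the tests, Lemma 3 shows that the negative example is accepted. We bound the probability that $A$ holds and one of the other conditions fails.

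*Step 1: the type.* We have $\Pr[\tau_r\ne0]=\alpha$.

*Step 2: feasibility of the tests.* On $A$ we have $V(x(\omega))=0$. Resampling $\omega_r$ produces each state $(\tau,\beta)$ with $\tau\ge1$ with probability $p/2$. If $V_{\omega,r}(x_\tau^\beta)\ne0$, moving to this state changes the sign of $V$. By (2),
$$\sum_{\tau\ge1}\sum_{\beta}\Pr\big[A\text{ and }V_{\omega,r}(x_\tau^\beta)\ne0\big]\le\frac{2\rho}{p}.\tag{3}$$

*Step 3: a tie that the example uses.* Fix $\tau\ge1$, and define
$$\Delta_r(\omega)=f_{\omega,r}(x_\tau^1)-f_{\omega,r}(x_\tau^0),\qquad G_r=|\operatorname{sgn}\Delta_r|.$$
We claim that
$$\Pr[A,\ \tau_r=\tau,\ G_r=1]\le2\rho.\tag{4}$$

Condition on all the types. This fixes the context of the positive example and leaves the bits $\beta_1,\dots,\beta_R$ uniform. If the context has no feasible assignment, $A$ is impossible. Otherwise let $f_{\max}$ be its optimal value. Then $P=f(x(\omega))-f_{\max}$ has degree at most $k$ in the bits.

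On the event in (4), we have $P=0$, and flipping $\beta_r$ changes $P$ to $\pm\Delta_r\ne0$. Resampling $\beta_r$ flips it with probability $1/2$. So the conditional probability of the event is at most $2I(\operatorname{sgn}P)/R\le2\rho$. This proves (4).

*Step 4: all ties.* We now remove the condition $\tau_r=\tau$. The function $\Delta_r$ has degree at most $k$ and does not depend on $\omega_r$. Also $I(G_r)\le I(\operatorname{sgn}\Delta_r)\le\rho R-1$. Apply Lemma 6 with $\xi(\omega_r)=\mathbf 1[\tau_r=\tau]-p$. Since $A$ does not depend on the choice of $r$,
$$
\begin{aligned}
p\Pr[A,\ G_r=1]
&=\Pr[A,\ \tau_r=\tau,\ G_r=1]-\mathbb E\Big[\mathbf 1_A\cdot\frac1R\sum_{r'=1}^R\xi(\omega_{r'})G_{r'}\Big]\\
&\le2\rho+\sqrt\rho .
\end{aligned}\tag{5}
$$

Sum (5) over the $T$ tests, and add the bounds from Steps 1 and 2. Since $\rho\le\sqrt\rho$, we obtain
$$
\Pr[A\text{ and the negative example is rejected}]\le\alpha+\frac{2\rho+T(2\rho+\sqrt\rho)}{p}\le\alpha+\frac{5T^2\sqrt\rho}{\alpha}\le2\alpha.
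$$
The negative example is therefore accepted with probability at least $\Pr[A]-2\alpha$. Hence
$$L_{D_R}\ge\tfrac12(1-\Pr[A])+\tfrac12(\Pr[A]-2\alpha)=\tfrac12-\alpha.\qquad∎$$

### B.3. Wide Clauses

**Proof of Lemma 5.** Let $K=N^4$. Replace each variable $X_i$ by a group $X_{i,1},\dots,X_{i,2K+1}$. A random *restriction* treats the groups independently. In each group it chooses one *live* variable uniformly, and fixes the other $2K$ variables to a uniform string with exactly $K$ ones.

To sample from $D'$, draw an example from $D$ and an independent restriction. Place the example on the live variables and keep its label. Add the fixed values to both its context and its assignment. A model classifies the new example exactly as its restriction classifies the original one.

For part 1, substitute $\sum_jX_{i,j}-K$ for $X_i$ in the quadratic objective. The result is quadratic, and every restriction turns it back into the original objective. Lemma 1 gives the required soft 2-model.

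For part 2, put $k=6c$. We may discard tautological clauses and repeated literals. Call a clause *bad* if no fixed variable satisfies it and it contains more than $k$ live variables.

Consider a group in which the clause has $d\ge1$ literals. The probability that the clause contains the live variable of this group, and that its other $d-1$ literals there are false, is at most
$$\frac{d}{2K+1}\cdot\frac{2^{2K-d+1}}{\binom{2K}{K}}\le d\,2^{1-d}\,\frac{2\sqrt K}{2K+1}\le\frac1{\sqrt K}=N^{-2}.$$
Here we used $\binom{2K}{K}\ge4^K/(2\sqrt K)$ and $d\,2^{1-d}\le1$. For $d=0$ the probability is zero.

A bad clause requires this event in at least $k+1$ groups. The groups are independent, so a given clause is bad with probability at most
$$\binom N{k+1}N^{-2(k+1)}\le N^{-k-1}.$$

Since $n\le N^6$, the model has at most $N^k$ clauses. So with probability at least $1-1/N$, no clause is bad. The restricted model is then a polynomial model of degree $k$, and its risk under $D$ is at least $\theta$. Averaging over restrictions proves the claim. ∎

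### B.4. The Main Result

**Proof of Theorem 2.** Put $k=6c$ and construct $S_k(F)$. Set
$$B=T+n_0,\qquad\alpha=\frac1{3B},\qquad R=(150\,T^4/\alpha^4)^{2^k},\qquad N=Rn_0.$$
Apply Lemma 5 to $D_R$ to obtain $D'$ on $n$ variables. We have $B\le n\le B^\kappa$ for a constant $\kappa$ that depends only on $c$. In particular, $n$ is polynomial in the size of $F$.

If $F$ has a witness, some soft 2-model labels the whole support of $D'$ correctly. Otherwise, since $1/N\le\alpha$, every model with at most $m=n^c$ clauses has
$$L_{D'}\ge(1-1/N)(\tfrac12-\alpha)\ge\tfrac12-2\alpha.$$

There are $3^n$ non-tautological clauses. By Lemma 1, models with at most $m$ clauses therefore define at most
$$H=\big(3^n(2\cdot m!+2)\big)^m$$
classifiers, and $\ln H$ is polynomial in $n$.

Let $S$ consist of $\lceil\alpha^{-2}\ln(200H)\rceil$ independent examples from $D'$. By Hoeffding's inequality and a union bound, with probability at least $0.995$ all these classifiers have $L_S\ge L_{D'}-\alpha$. If there is no witness, they then satisfy
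$$L_S\ge\tfrac12-3\alpha=\tfrac12-\tfrac1B\ge\tfrac12-n^{-1/\kappa}.$$
Take $\gamma=1/\kappa$. Using fair coins, $S$ can be sampled in polynomial time to within statistical distance $0.005$ without leaving the support of $D'$. Both claims follow. ∎

**Proof of Corollary 1.** Suppose that an algorithm performs the first task. Pad $F$ with unused variables so that $n^{-\gamma}<\epsilon$. Construct $S$ and run the algorithm, stopping it at its polynomial time bound. Compute the training error of its output with the NP oracle. Answer yes if the output has at most $n^c$ clauses and error at most $1/2-\epsilon$.

If $F$ has a witness, we answer yes with probability at least $2/3$. Otherwise we do so with probability at most $0.01$. This contradicts (A).

For the second task, choose $c$ so that the running time, and hence the number of output clauses, is at most $n^c$. Run the learner on the uniform distribution over $S$. Risk under this distribution equals $L_S$, so the same argument applies. ∎

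## Appendix C. From Accuracy to Regret (Section 4.4)

**Proof of Theorem 3.** Suppose that such an algorithm exists. We may assume $a\ge1$. First let $F$ have exactly one witness $v$, and put
$$S=S_k(F),\qquad\psi_{\mathrm t}=\psi^-\wedge\neg e.$$
Let $x_v$ be the assignment in $\psi_{\mathrm t}$ with $u=v$.

*The input is $k$-determined.* A consistent model exists by Lemma 2. Take any consistent model of width at most $k$. By Lemma 3, every assignment in $\psi^-$ other than $x_v$ is feasible and has value at most $f(x^-)$. In particular, $x^-$ is feasible. Since it is rejected, $x_v$ must be feasible and have a strictly larger value. So $x_v$ is the unique optimum in $\psi_{\mathrm t}$.

*The algorithm reveals $v$.* Let $\hat u$ be the $u$-part of its output on $(S,\psi_{\mathrm t})$. Fix $i\le a$. Set $\lambda_i=\Lambda=\lceil a/\epsilon\rceil$ and $\lambda_j=1$ for $j\ne i$. By Lemma 2, $f_{v,\lambda}$ is consistent with $S$, so the guarantee applies with this ground truth.

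The regret of $u$ in $\psi_{\mathrm t}$ is $2\sum_j\lambda_j\mathbf 1[u_j\ne v_j]$. For uniform $u$, its mean is $\Lambda+a-1\le(1+\epsilon)\Lambda$. Hence
$$2\Lambda\Pr[\hat u_i\ne v_i]\le(1-\epsilon)(1+\epsilon)\Lambda,$$
which gives
$$\Pr[\hat u_i\ne v_i]\le\frac{1-\epsilon^2}{2}.$$
The input does not depend on $\lambda$, so this bound holds for every $i$ under the same output distribution. By Hoeffding's inequality and a union bound, the coordinatewise majority of $O(\epsilon^{-4}\log(2a))$ independent runs equals $v$ with probability at least $1/2$.

*Removing uniqueness.* We use the isolation lemma [19] in the following form. One can efficiently sample a system of $O(a)$ affine equations over $\mathbb F_2$ such that, for every nonempty $W\subseteq\{0,1\}^a$, exactly one element of $W$ solves the system with probability $\Omega(1/a)$.

Given an arbitrary $F$, sample such a system in $u$. By adding gate variables to $z$, construct a CNF $F'$ such that $F'(u,\cdot)$ is satisfiable exactly when $F(u,\cdot)$ is satisfiable or $u$ violates the system. The witnesses of $F'$ are the witnesses of $F$ that solve the system.

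Run the majority procedure on $F'$, enforcing the algorithm's time bound. Use the oracle to check whether the result is a witness of $F$. If $F$ has a witness, $O(a)$ independent repetitions find one with probability at least $2/3$. If it has none, no candidate passes the check. This contradicts (A). ∎

## Appendix D. Consequences for Implementations (Section 5)

**Proof of Proposition 1.** Let $F$ be the single clause $z_1$, with $a=n-5$ unused variables $u$. The other five variables of the construction are $z_1$, $e$, $s_1$, $t_{1z_1}$ and $t_{1e}$. There are three rules, so $S_k(F)$ has $O(n^k)$ examples. There is no witness, so by Lemma 3 no model of width at most $k$ is consistent.

Given fewer than $2^a$ cuts, choose $v$ different from the $u$-part of every competitor. By Lemma 2, $f_{v,\mathbf 1}$ accepts all the test examples, so it satisfies their cuts. It satisfies the cuts for $x^+$ because only assignments with $u=v$ can beat $x^+$. It has no hard clauses and rejects the negative example.

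The simplified encoding in [1] also asks for a threshold in each context. The threshold must be reached by some feasible assignment, and a feasible example must reach it exactly when it is positive. No context of $S_k(F)$ has examples with both labels. After scaling the weights into $[0,1]$, we can therefore use the optimal value in $\psi^-$, and the least value of a positive example in every other context. ∎

**Proof of Theorem 4.** Let $\phi(x)\in\{0,1\}^m$ record which of the $m$ formulas of $\Phi$ hold at $x$. Let $\hat\Phi$ be the set of formulas satisfied by all positive examples. For each negative example $(\psi,x,0)$, choose a positive example $(\psi,\bar x,1)$ in the same context. Consider the following system in $w\in\mathbb R^m$:
$$
\begin{aligned}
w\cdot(\phi(x)-\phi(x'))&\ge0&&\text{for each positive }(\psi,x,1)\text{ and each }x'\models\psi\wedge\hat\Phi,\\
w\cdot(\phi(\bar x)-\phi(x))&\ge1&&\text{for each negative }(\psi,x,0)\text{ with }x\models\hat\Phi.
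\end{aligned}\tag{6}
$$

If $w$ solves (6), the model with hard constraints $\hat\Phi$ and weights $w$ is consistent. Indeed, each positive example is feasible and optimal. Each negative example is either infeasible or beaten by $\bar x$.

Conversely, take a consistent model and give its hard constraints weight zero. They all belong to $\hat\Phi$, so every assignment satisfying $\hat\Phi$ is feasible in this model. Its weights therefore satisfy the first family of inequalities. A negative example satisfying $\hat\Phi$ is feasible and rejected, so its value is strictly below that of the optimum $\bar x$. After rescaling, the second family holds too.

Thus a consistent model exists exactly when (6) is feasible. The coefficients of (6) lie in $\{0,\pm1\}$, and an NP oracle finds a violated inequality for a given rational $w$ whenever there is one. Given such a separation procedure, the ellipsoid method finds a point of a rational polyhedron or decides that it is empty, in time polynomial in the dimension and the maximum encoding length of an inequality [20, Theorem 6.4.1]. This gives the algorithm.

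By Helly's theorem, if (6) is infeasible then at most $m+1$ of its inequalities are already infeasible. Each is specified by an example and, for the first family, an assignment $x'$. Their membership in (6) and their infeasibility can be checked in polynomial time. Hence consistency is in coNP.

For hardness, take $a=0$, so that a witness exists exactly when $F$ is unsatisfiable. The context $\psi^-$ now contains two assignments. Add the one with $e=0$ to $S_k(F)$ as a positive example in $\psi^-$. The resulting data set is anchored. If $F$ is unsatisfiable, the model (1) fits it, since the new example has value $1$ and $x^-$ has value $0$. Otherwise Lemma 3 excludes a consistent model. ∎

**Proof of Corollary 2.** Take $S$ from Theorem 2, with $F$ padded so that $n^{-\gamma}<\epsilon/2$. Let $J=\lceil2/\epsilon\rceil$. Form $S'$ from $J$ copies of $S$, together with one further copy of each negative example, relabelled as positive. Then $S'$ is anchored.

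If $F$ has a witness, a soft 2-model errs only on the added examples. Its error on $S'$ is at most $1/J\le\epsilon$.

If $F$ has no witness, then with probability at least $0.99$ every model with at most $n^c$ clauses has
$$L_{S'}\ge\frac J{J+1}\Big(\frac12-n^{-\gamma}\Big)\ge\frac12-n^{-\gamma}-\frac\epsilon4>\frac12-\epsilon.$$
The argument of Corollary 1 now contradicts (A). ∎
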